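\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RV}{\widehat{\Sigma}_n}
\newcommand{\PRV}{\widehat{\Sigma}_n^{\lambda}}
\newcommand{\nt}{\nu_{c,2}}
\newcommand{\no}{\nu_{c,\infty}}

\begin{document}
\title{The optimal level of shrinkage for penalized realized variance\\ under arbitrary leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
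\maketitle

\begin{abstract}
We study the penalized realized variance (PRV) of Christensen, Nielsen and Podolskij, which estimates the quadratic variation of a $d$-dimensional continuous It\^o semimartingale from $n$ returns. Suppose the spot variance has trace at most $\nt$ and spectral norm at most $\no$. The known oracle inequality needs a shrinkage parameter of order at least $\sqrt{\nt\no\log(d)/n}+\nt\log(d)/n$. We show that the square root can be dropped altogether, at the cost of a constant factor in the inequality: a parameter of order $\nt\log\log(n)/n$ suffices. For approximately low rank matrices this improves the rate of convergence by a power of $n$. The iterated logarithm is necessary for every estimator, because a volatility that reacts to past returns can hide factors of that size without changing the law of the data. We also prove a dimension-free spectral norm bound for realized variance, which removes the logarithm from the original oracle inequality and minimax statement.
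\end{abstract}

\section{Introduction}

Portfolio choice and risk measurement depend on the covariance of asset returns, and with intraday prices the natural target is the quadratic variation (QV) $\Sigma$ of the log-price process $(Y_t)_{t\in[0,1]}$ (e.g., \cite{ABDL,BNS}). Given observations at the times $t_k=k\Delta_n$, where $\Delta_n=1/n$, it is usually estimated by the realized variance (RV)
\[
\RV=\sum_{k=1}^n(\Delta_k^nY)(\Delta_k^nY)^\top,\qquad \Delta_k^nY=Y_{t_k}-Y_{t_{k-1}}.
\]
When the number $d$ of assets is large, RV has to be regularized, for instance through sparsity \cite{WZ} or a factor structure \cite{AX}. Building on \cite{KLT,Lou}, Christensen, Nielsen and Podolskij \cite{CNP} introduced the penalized realized variance (PRV)
\begin{equation}\label{prv}
\PRV=\argmin_{A\in\mathbb R^{d\times d}}\bigl(\|\RV-A\|_2^2+\lambda\|A\|_1\bigr),
\end{equation}
which soft-thresholds the eigenvalues of $\RV$ at $\lambda/2$. Here $\|\cdot\|_1$ and $\|\cdot\|_2$ are the nuclear and Frobenius norms. Their main result \cite[Theorem 2.5]{CNP} states that, with probability at least $1-e^{-\tau}$,
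\begin{equation}\label{old}
\|\PRV-\Sigma\|_2^2\le\inf_A\Bigl(\|A-\Sigma\|_2^2+\min\{2\lambda\|A\|_1,3\lambda^2\rank(A)\}\Bigr).
\end{equation}
If $\nt$ and $\no$ bound the trace and the spectral norm of the spot variance, and there is no drift, the condition on $\lambda$ is
\begin{equation}\label{oldlambda}
\lambda\ge\gamma\max\Bigl\{\sqrt{\nt\no\Delta_n(\log(d)+\tau)},\ \nt\Delta_n(\log(d)+\tau)\Bigr\}.
\end{equation}

Condition \eqref{oldlambda} comes from a bound on the spectral norm of $\RV-\Sigma$. Koike \cite[Theorem 2.1]{Koi} later obtained the bound $\gamma\no\{\sqrt{(d+\tau)\Delta_n}+(d+\tau)\Delta_n\}$ for this norm. It has no logarithm, but it involves $d$ in place of the effective rank $\nt/\no$. General spectral norm inequalities for matrix martingales have also been refined, see \cite{MR,Tro}. However, no result of this type can eliminate the square root in \eqref{oldlambda}. Already for constant volatility the spectral error has order at least $\sqrt{\nt\no\Delta_n}$, by Koltchinskii and Lounici \cite{KL}.

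In this paper, we show that the square root is nevertheless unnecessary. If
\begin{equation}\label{newlambda}
\lambda\ge\gamma\Delta_n\bigl(\nt\log\log(n)+\no\tau\bigr),
\end{equation}
then $\|\PRV-\Sigma\|_2^2\le\gamma\inf_A(\|A-\Sigma\|_2^2+2\lambda\|A\|_1)$ with probability at least $1-e^{-\tau}$. Under the same condition, \eqref{old} holds with a remainder that is no larger than the minimax risk when $\tau$ is fixed. The assumptions are those of \cite{CNP}. In a simple example the squared error bound falls from $n^{-1/6}$ to $n^{-1/3}$, up to logarithms. We also show that \eqref{old} holds unchanged when $\log(d)$ is deleted from \eqref{oldlambda}.

We then prove that the factor $\log\log(n)$ in \eqref{newlambda} cannot be reduced, for the PRV or for any other estimator. To this end we construct two models with exactly the same law of returns. In one, $\Sigma$ has eigenvalues of order $\nt\Delta_n\log\log(n)$, while in the other it is negligible on that scale.

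For i.i.d.\ sub-Gaussian data, relative deviation inequalities such as that of \cite{LMPV} show that directions of small variance are perturbed only at the scale $\tr(\Sigma)/n$. The difficulty here is leverage: $\Sigma$ and its eigenspaces are random and may align with the estimation error. We handle it with Cuculescu's projections \cite{Cuc}. The martingale decomposition that we use is of the type studied by Parcet and Randrianantoanina \cite{PR}, and the comparison of the projections at two levels follows the good-$\lambda$ method of Jiao, Os\k{e}kowski and Wu \cite{JOW}. The additional observation is that, for RV, raising the level by a fixed amount replaces the normalized Frobenius remainder by its square root. Exponential tails are then obtained by Marton's conditioning argument \cite{Mar} in its Girsanov form \cite{DGW,Leh,Leo}. The spectral norm bound adapts the variational method of Catoni \cite{Cat} and Zhivotovskiy \cite{Zhi}.

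Section \ref{sec:upper} contains the upper bounds and Section \ref{sec:lower} the lower bounds. Section \ref{sec:tuning} treats the rank of the PRV and a data-driven choice of $\lambda$. All longer proofs are collected in the appendix.

\subsection*{Notation}

The singular values of a matrix are $s_1(A)\ge s_2(A)\ge\cdots$, its Schatten $p$-norm is $\|A\|_p$, and $\langle A,B\rangle=\tr(A^\top B)$. We write $|x|$ for the Euclidean norm, $\preceq$ for the semidefinite order, $P_S$ for the orthogonal projection onto a subspace $S$, and $S\ominus V=S\cap V^\perp$. The letters $\gamma$ and $C$ denote absolute constants that may differ between occurrences. We put $\ell(x)=\log\log(x\vee e^e)$.

For $u\ge0$ and $h>0$, define
\[
\rho_u(M)=\min_{\|B\|_\infty\le u}\|M-B\|_2,\qquad R_h(M)=\sum_{j}s_j(M)\min\{s_j(M),h\}.
\]
Moving a multiple of $M-B$ into $B$ shows that
\begin{equation}\label{absorb}
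\rho_{u+w}(M)\le\max\{\rho_u(M)-w,0\},\qquad w\ge0 .
\end{equation}
Let $f_h(s)=s^2$ for $0\le s\le h$ and $f_h(s)=2hs-h^2$ for $s>h$. By the soft-thresholding formula,
\begin{equation}\label{huber}
R_h(M)\le\sum_jf_h(s_j(M))=\inf_A\bigl(\|A-M\|_2^2+2h\|A\|_1\bigr)\le2R_h(M).
\end{equation}

\section{Theoretical framework}

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},\PP)$ satisfying the usual conditions, let
\[
\dd Y_t=\mu_t\,\dd t+\sigma_t\,\dd W_t ,
\]
where $W$ is a $d$-dimensional Brownian motion, $\mu$ is progressively measurable and $\sigma$ is predictable. The spot variance is $c_t=\sigma_t\sigma_t^\top$, and $\Sigma=\int_0^1c_t\,\dd t$. Our only condition is Assumption (A) of \cite{CNP}.

\medskip
\noindent\textbf{Assumption (A):} There are constants $\nu_\mu\ge0$ and $0<\no\le\nt$ such that $|\mu_t|^2\le\nu_\mu$, $\tr(c_t)\le\nt$ and $\|c_t\|_\infty\le\no$ for all $t\in[0,1]$.
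\medskip

The volatility may depend on $W$ in any predictable way, and no regularity in time is required. Given a confidence parameter $\tau\ge1$, we set
\[
\eta=\nt\Delta_n,\qquad\zeta=(\nu_\mu+\no\tau)\Delta_n .
\]
Taking $\Delta_n^{-1}$ to be an integer is only a convenience. Otherwise the unobserved last interval contributes a matrix of spectral norm at most $\zeta$, which is absorbed by each threshold below.

\subsection{Upper bounds for the PRV}\label{sec:upper}

We begin with a deterministic inequality. It extends \cite[Theorem 1]{KLT} and \cite[Proposition 2.2]{CNP} to values of $\lambda$ below the spectral norm of the error.

\begin{proposition}\label{prop:det}
For every $\lambda>0$ and $A\in\mathbb R^{d\times d}$,
\[
\|\PRV-\Sigma\|_2^2\le\|A-\Sigma\|_2^2+\min\{2\lambda\|A\|_1,3\lambda^2\rank(A)\}+2\rho_{\lambda/2}(\RV-\Sigma)^2 .
\]
\end{proposition}

It is therefore enough to split $\RV-\Sigma$ into one part with a small spectral norm and another with a small Frobenius norm. The next theorem does this.

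\begin{theorem}\label{thm:rv}
Let Assumption (A) hold and let $\tau\ge1$. Let $\bar s>0$ be a constant with $\|\Sigma\|_\infty\le\bar s$ almost surely, for example $\bar s=\no$. For an absolute constant $\gamma$, each of the following holds with probability at least $1-e^{-\tau}$.
\begin{enumerate}
\item[(i)] $\rho_u(\RV-\Sigma)^2\le\gamma R_u(\Sigma)$, where $u=\gamma(\eta\ell(n)+\zeta)$.
\item[(ii)] $\rho_u(\RV-\Sigma)^2\le\gamma\bigl(R_\eta(\Sigma)+\bar s\min\{\bar s,\zeta\}\bigr)$, where $u=\gamma(\eta\ell(n\wedge d)+\zeta)$.
\item[(iii)] $\|\RV-\Sigma\|_\infty\le\gamma\bigl(\sqrt{\no(\eta+\zeta)}+\eta+\zeta\bigr)$.
\end{enumerate}
\end{theorem}

Part (iii) extends the upper bound of \cite{KL} to arbitrary predictable volatility. Up to constants it implies both \cite[Theorem 2.4]{CNP} and \cite[Theorem 2.1]{Koi}. Inserting Theorem \ref{thm:rv} into Proposition \ref{prop:det} yields our main result.

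\begin{theorem}\label{thm:main}
In the setting of Theorem \ref{thm:rv}, there is an absolute constant $\gamma$ such that each of the following holds with probability at least $1-e^{-\tau}$, simultaneously for all indicated $\lambda$.
\begin{enumerate}
\item[(i)] If $\lambda\ge\gamma(\eta\ell(n)+\zeta)$, then
\begin{equation}\label{main1}
\|\PRV-\Sigma\|_2^2\le\gamma R_\lambda(\Sigma)\le\gamma\inf_A\bigl(\|A-\Sigma\|_2^2+2\lambda\|A\|_1\bigr).
\end{equation}
\item[(ii)] If $\lambda\ge\gamma(\eta\ell(n\wedge d)+\zeta)$, then \eqref{old} holds with $\gamma(R_\eta(\Sigma)+\bar s\min\{\bar s,\zeta\})$ added to its right-hand side. In particular,
\begin{equation}\label{main2}
\|\PRV-\Sigma\|_2^2\le3\sum_{j=1}^d\min\{s_j(\Sigma),\lambda\}^2+\gamma\bigl(R_\eta(\Sigma)+\bar s\min\{\bar s,\zeta\}\bigr).
\end{equation}
\item[(iii)] If $\lambda\ge\gamma(\sqrt{\no(\eta+\zeta)}+\eta+\zeta)$, then \eqref{old} holds as it stands.
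\end{enumerate}
\end{theorem}

To see the size of the gain, fix $\tau$ and take $d=n^2$, $\mu=0$, $s_j(\Sigma)\asymp j^{-3/4}$, $\no\asymp1$ and $\nt\asymp\tr(\Sigma)\asymp\sqrt n$. In the relevant range of $\lambda$, the right-hand sides of \eqref{old} and \eqref{main1} both have order $\lambda^{2/3}$. The smallest parameter allowed by \eqref{oldlambda} gives $n^{-1/6}(\log n)^{1/3}$, and even an optimal spectral norm bound gives only $n^{-1/6}$. Part (i) gives
\[
\|\PRV-\Sigma\|_2^2=O\bigl(n^{-1/3}(\log\log n)^{2/3}\bigr).
\]
For comparison, with constant volatility the mean squared error of RV itself is $(\tr(\Sigma)^2+\|\Sigma\|_2^2)/n\asymp1$.

\subsection{Minimax optimality}\label{sec:lower}

Suppose that $\nu_\mu\le\nt$, that $n\ge\nt/\no$ and that $\tau$ is fixed. Then Theorem \ref{thm:main}(iii) applies with $\lambda\asymp\sqrt{\nt\no\Delta_n}$, and it bounds the squared error by a multiple of $\nt\no\rank(\Sigma)\Delta_n$. This is the order of the lower bound in \cite[Theorem 2.7]{CNP}, so the logarithmic gap left there is closed.

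We turn to the smaller thresholds in parts (i) and (ii). The first lower bound shows that the term $R_\eta(\Sigma)$ is unavoidable for every shape of the spectrum when only the trace of $c_t$ is restricted.

\begin{proposition}\label{prop:profile}
Let $\no=\nt$, and let $b_1\ge\dots\ge b_d\ge0$ satisfy $\sum_jb_j\le\nt/2$. For every estimator $\widetilde\Sigma$ based on $(\Delta_k^nY)_{k=1}^n$, there is a driftless model satisfying Assumption (A), with $s_j(\Sigma)\le b_j$ for all $j$, in which
\[
\PP\Bigl(\|\widetilde\Sigma-\Sigma\|_2^2\ge\frac1{384}\sum_{j=1}^db_j\min\{b_j,\eta\}\Bigr)\ge\frac14 .
\]
\end{proposition}

Over this class, take $\bar s=b_1$, a fixed $\tau$ and $\lambda\asymp\eta\ell(n\wedge d)$. The last term of \eqref{main2} then matches the lower bound. Moreover, $\min\{b,\lambda\}^2\le b\min\{b,\eta\}$ unless $\eta<b<\lambda^2/\eta$. Thus a single choice of $\lambda$ is minimax up to constants for all profiles $(b_j)$ whose bound is not dominated by eigenvalues in this narrow window, and it is minimax up to the factor $\ell(n\wedge d)$ for all others. The next theorem shows that the window reflects an obstruction shared by all estimators.

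\begin{theorem}\label{thm:lower}
There are absolute constants $L_0$ and $\gamma$ with the following property. Let $r\ge\nt/\no$ be an integer, suppose that $L=\ell((n\wedge d)/r)\ge L_0$, and put $K=\lfloor L/2\rfloor$. Then there are driftless models $\PP_0$ and $\PP_1$ satisfying Assumption (A) such that:
\begin{enumerate}
\item[(a)] the returns $(\Delta_k^nY)_{k=1}^n$ have the same law under $\PP_0$ and $\PP_1$;
\item[(b)] $\E_i\|\Sigma-A_i\|_2^2\le\gamma r\eta^2L\log^2(L)$ for $i=0,1$, where $A_0=0$ and $A_1=K\eta P_V$ for a random subspace $V$ of dimension $r$.
\end{enumerate}
Consequently, for every estimator $\widetilde\Sigma$ there is an $i\in\{0,1\}$ such that, with $\PP_i$-probability at least $1/3$,
\begin{equation}\label{lowerevent}
\|\widetilde\Sigma-\Sigma\|_2^2\ge\frac{r\eta^2L^2}{100}\qquad\text{and}\qquad\|\Sigma-A_i\|_2^2\le6\gamma r\eta^2L\log^2(L).
\end{equation}
\end{theorem}

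\begin{corollary}\label{cor:sharp}
In the setting of Theorem \ref{thm:lower}, let $C_0,\lambda>0$ be constants. Suppose that some estimator satisfies $\|\widetilde\Sigma-\Sigma\|_2^2\le C_0R_\lambda(\Sigma)$ with probability at least $3/4$ in every driftless model obeying Assumption (A). If $L$ exceeds a constant depending only on $C_0$, then $\lambda\ge\eta L/(400C_0)$.
\end{corollary}

If $(n\wedge d)\no/\nt\ge n^\delta$ for a fixed $\delta>0$, the choice $r=\lceil\nt/\no\rceil$ gives $L\sim\log\log(n)$. Throughout this range, $\nt\Delta_n\log\log(n)$ is therefore the exact order of the smallest $\lambda$ for which any estimator satisfies \eqref{main1}, and the PRV attains it.

\subsection{Rank of the PRV and selection of the tuning parameter}\label{sec:tuning}

If $\lambda\ge4\|\RV-\Sigma\|_\infty$, Weyl's inequality gives
\[
\#\{j:s_j(\Sigma)\ge\lambda\}\le\rank(\PRV)\le\#\{j:s_j(\Sigma)\ge\lambda/4\}.
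\]
Theorem \ref{thm:rv}(iii) thus also removes $\log(d)$ from the rank bounds of \cite{CNP} at any fixed confidence level. We make no claim about the rank for the smaller values of $\lambda$.

Those smaller values have a different advantage. They depend on the volatility essentially through its trace, which is easy to estimate.

\begin{corollary}\label{cor:data}
Let Assumption (A) hold with $\nu_\mu\le\nt\le\kappa\tr(\Sigma)$ almost surely, for a known constant $\kappa\ge1$. Let $\tau\ge1$ and $n\ge\gamma\kappa^2\tau$, where $\gamma$ is a large absolute constant, and set
\[
\hat\lambda=\gamma\kappa(\ell(n)+\tau)\Delta_n\tr(\RV).
\]
With probability at least $1-2e^{-\tau}$, we have $|\tr(\RV)-\tr(\Sigma)|\le\tr(\Sigma)/2$ and $\|\widehat\Sigma_n^{\hat\lambda}-\Sigma\|_2^2\le\gamma R_{\hat\lambda}(\Sigma)$.
\end{corollary}

\section{Conclusion}

Under Frobenius loss, the PRV needs far less shrinkage than the spectral error of RV suggests. A parameter of order $\nt\Delta_n\log\log(n)$ is enough under arbitrary leverage, and no estimator satisfies the same oracle inequality at a lower level. We have not optimized the absolute constants. Nor have we determined the exact threshold when $\ell((n\wedge d)\no/\nt)=o(\ell(n))$, where our upper and lower bounds may differ. Jumps and microstructure noise are not covered.

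\appendix
\section{Appendix of proofs}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Put $T=\PRV$, $H=T-A$ and $\rho=\rho_{\lambda/2}(\RV-\Sigma)$. Write $\RV-\Sigma=M_1+M_2$ with $\|M_1\|_\infty\le\lambda/2$ and $\|M_2\|_2=\rho$. By strong convexity, the objective in \eqref{prv} at $A$ exceeds its minimum by at least $\|H\|_2^2$. Expanding the squares gives
\begin{equation}\label{basic}
\|T-\Sigma\|_2^2\le\|A-\Sigma\|_2^2+J+2\rho\|H\|_2-\|H\|_2^2,
\end{equation}
where $J=2\langle M_1,H\rangle+\lambda(\|A\|_1-\|T\|_1)$. Trace duality gives $J\le2\lambda\|A\|_1$, and the last two terms of \eqref{basic} sum to at most $\rho^2$. This proves the first bound.

Next, let $A=\sum_{j\le k}s_ju_jv_j^\top$ be a singular value decomposition with $k=\rank(A)$. Let $P_1$ and $P_2$ project onto the spans of the $u_j$ and the $v_j$, and set $\Pi B=(I-P_1)B(I-P_2)$. Every matrix $\sum_ju_jv_j^\top+\Pi B$ with $\|B\|_\infty\le1$ has spectral norm at most one. Testing $T=A+H$ against these matrices gives
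\[
\|T\|_1\ge\|A\|_1-\sqrt k\|H\|_2+\|\Pi H\|_1 .
\]
Also, $\|M_1-\Pi M_1\|_2^2=\|P_1M_1\|_2^2+\|(I-P_1)M_1P_2\|_2^2\le k\lambda^2/2$. Hence $2\langle M_1,H\rangle\le\lambda\|\Pi H\|_1+\lambda\sqrt{2k}\|H\|_2$ and $J\le(1+\sqrt2)\lambda\sqrt k\|H\|_2$. The last three terms of \eqref{basic} therefore sum to at most $(\frac{1+\sqrt2}2\lambda\sqrt k+\rho)^2\le3\lambda^2k+2\rho^2$.
\end{proof}

The proof of Theorem \ref{thm:rv} rests on three lemmas. The first two are moment bounds for driftless models, and the third converts them into tail bounds. We write
\[
X_k=\Delta_k^nY,\qquad B_k=\int_{t_{k-1}}^{t_k}c_t\,\dd t,\qquad Z_t=Y_t-Y_{t_{k-1}}\quad\text{for }t\in(t_{k-1},t_k].
\]
By It\^o's formula,
\begin{equation}\label{ito}
\RV-\Sigma=\sum_{k=1}^n(X_kX_k^\top-B_k)=\int_0^1\bigl(Z_t\,\dd Y_t^\top+\dd Y_t\,Z_t^\top\bigr).
\end{equation}

\begin{lemma}\label{lem:key}
Let Assumption (A) hold with $\mu=0$. For an absolute constant $C$ and $u_0=C\eta\ell(n\wedge d)$,
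\begin{align}
\E\bigl[\rho_{u_0}(\RV-\Sigma)^2\bigr]&\le C\bigl(\eta^2+\E[R_\eta(\Sigma)]\bigr),\label{second}\\
\E\bigl[\rho_{u_0}(\RV-\Sigma)\bigr]&\le C\bigl(\eta+\E[R_\eta(\Sigma)^{1/2}]\bigr).\label{first}
\end{align}
\end{lemma}

\begin{proof}
Rescale $Y$ so that $\eta=1$. Then $\tr(c_t)\le n$ and $\tr(B_k)\le1$. Put $R=R_1(\Sigma)$ and $b=1+\E R$. We use two pathwise inequalities, in which $P$ is any orthogonal projection:
\begin{equation}\label{facts}
\tr(P\Sigma)\le R+\sqrt{R\rank(P)},\qquad\sum_{k=1}^n\|B_k\|_2^2\le2R .
\end{equation}
For the first, separate the eigenvalues of $\Sigma$ above one and apply the Cauchy--Schwarz inequality to the rest. For the second, let $O=(B_1^{1/2},\dots,B_n^{1/2})\in\mathbb R^{d\times nd}$. The matrix $O^\top O$ has diagonal blocks $B_k$ and the same non-zero eigenvalues as $OO^\top=\Sigma$. Since $f_1$ is convex, Jensen's inequality in a basis that diagonalizes these blocks gives $\sum_k\tr f_1(B_k)\le\tr f_1(\Sigma)\le2R$. Finally, $f_1(B_k)=B_k^2$.

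\smallskip
\emph{Step 1: truncation of the returns.} Let $T_k=\inf\{t\in(t_{k-1},t_k]:|Z_t|^2\ge2\}\wedge t_k$. On the $k$th interval put $\bar Z_t=Z_{t\wedge T_k}$ and $\bar c_t=c_t1_{\{t\le T_k\}}$, and define
\[
\bar X_k=Z_{T_k},\qquad\bar B_k=\int_{t_{k-1}}^{t_k}\bar c_t\,\dd t,\qquad\xi_k=\bar X_k\bar X_k^\top-\bar B_k,\qquad M_k=\sum_{i\le k}\xi_i .
\]
Then $(M_k)$ is an $(\mathcal F_{t_k})$-martingale with $|\bar X_k|^2\le2$ and $\|\xi_k\|_\infty\le2$. For $t\le t_k$ we have $\E[|Z_t|^2\mid\mathcal F_{T_k}]\le3$ on $\{T_k<t\}$. By \eqref{ito} and the It\^o isometry,
\[
\E\|\RV-\Sigma-M_n\|_2^2\le4\sum_k\E\int_{T_k}^{t_k}|Z_t|^2\tr(c_t)\,\dd t\le12\sum_k\PP(T_k<t_k).
\]
Fix $k$, and let $a_t=\int_{t_{k-1}}^t\bar Z_s^\top\bar c_s\bar Z_s\,\dd s$ and $a=a_{t_k}\le2$. The variable $|\bar X_k|^2-\tr(\bar B_k)$ is the terminal value of a continuous martingale with quadratic variation $4a$, and it is at least one on $\{T_k<t_k\}$. Markov's inequality for the fourth power and the Burkholder--Davis--Gundy inequality give $\PP(T_k<t_k)\le C\E a^2$. Since $\bar Z_t\bar Z_t^\top\preceq\E[\bar X_k\bar X_k^\top\mid\mathcal F_t]$, and $a_t\bar c_t$ is $\mathcal F_t$-measurable and positive semidefinite,
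\[
\E a^2=2\E\int_{t_{k-1}}^{t_k}a_t\bar Z_t^\top\bar c_t\bar Z_t\,\dd t\le2\E\int_{t_{k-1}}^{t_k}a_t\bar X_k^\top\bar c_t\bar X_k\,\dd t\le4\E\bigl[a\|B_k\|_\infty\bigr].
\]
Thus $\E a^2\le16\E\|B_k\|_2^2$, and \eqref{facts} yields
\begin{equation}\label{trunc}
\E\|\RV-\Sigma-M_n\|_2^2\le Cb .
\end{equation}

\smallskip
\emph{Step 2: decomposition at a level $u>0$.} Cuculescu's projections are defined as follows. Let $q_0=I$. Given $q_{k-1}$, regard $q_{k-1}M_kq_{k-1}$ as an operator on the range of $q_{k-1}$, and let $q_k$ be its spectral projection for $[-u,u]$. The $q_k$ are adapted and decreasing. Put $p_k=q_{k-1}-q_k$ and $N(u)=\rank(I-q_n)=\sum_k\rank(p_k)$.

By construction, $q_{k-1}M_kq_{k-1}=q_kM_kq_k+p_kM_kp_k$. Telescoping gives
\[
G_k:=\sum_{i\le k}q_{i-1}\xi_iq_{i-1}=q_kM_kq_k+\sum_{i\le k}p_iM_ip_i .
\]
The terms on the right act on mutually orthogonal subspaces. We have $\|q_kM_kq_k\|_\infty\le u$ and $\|p_iM_ip_i\|_\infty\le\|q_{i-1}M_{i-1}q_{i-1}\|_\infty+2\le u+2$. Hence
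\begin{equation}\label{good}
\|G_k\|_\infty\le u+2,\qquad k=1,\dots,n .
\end{equation}
The remainder $D_k^u=M_k-G_k$ is a martingale with increments $\xi_k-q_{k-1}\xi_kq_{k-1}$. With $P=I-q_{k-1}$, and because $\bar B_k^2\preceq\bar B_k$,
\[
\|\xi_k-q_{k-1}\xi_kq_{k-1}\|_2^2\le2\|P\xi_k\|_2^2\le8|P\bar X_k|^2+4\tr(P\bar B_k).
\]
As $P$ is $\mathcal F_{t_{k-1}}$-measurable, $\E|P\bar X_k|^2=\E\tr(P\bar B_k)$. Moreover, $P\preceq I-q_n$ and $\sum_k\bar B_k\preceq\Sigma$. Orthogonality of martingale increments and \eqref{facts} now give
\begin{equation}\label{bad}
\E\|D_n^u\|_2^2\le12\,\E\tr\bigl((I-q_n)\Sigma\bigr)\le12\min\Bigl\{n,\ b+\sqrt{b\,\E N(u)}\Bigr\}.
\end{equation}

\smallskip
\emph{Step 3: comparison of two levels.} Let $p_k'$ be the projections constructed in the same way at the level $u+3$. The range of $p_k'$ has an orthonormal basis of vectors $v$ with $|v^\top M_kv|>u+3$. By \eqref{good}, they satisfy $|v^\top D_k^uv|\ge1$. Since $p_k'$ is $\mathcal F_{t_k}$-measurable, Jensen's inequality gives
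\[
\rank(p_k')\le\|p_k'D_k^up_k'\|_2^2\le\E\bigl[\|p_k'D_n^up_k'\|_2^2\mid\mathcal F_{t_k}\bigr].
\]
The $p_k'$ are mutually orthogonal, so summation over $k$ yields
\begin{equation}\label{count}
\E N(u+3)\le\E\|D_n^u\|_2^2 .
\end{equation}

\smallskip
\emph{Step 4: iteration.} For $i\ge1$, let $y_i=\max\{1,b^{-1}\E\|D_n^{3i}\|_2^2\}$. By \eqref{bad} and $N(u)\le d$, we have $y_1\le24(n\wedge d)$. By \eqref{bad} and \eqref{count}, we have $y_{i+1}\le24\sqrt{y_i}$, and so $y_{i+1}\le576\,y_1^{2^{-i}}$. For $i=\lceil\log_2\log(24(n\wedge d))\rceil\le C\ell(n\wedge d)$, this gives $y_{i+1}\le576e$. With $u=3(i+1)$, \eqref{good} implies
\[
\rho_{u+2}(\RV-\Sigma)\le\|D_n^u\|_2+\|\RV-\Sigma-M_n\|_2 ,
\]
and \eqref{second} follows from \eqref{trunc}.

\smallskip
\emph{Step 5: first moment.} We use Lenglart's stopping argument \cite{Len}. The process $t\mapsto R_1(\int_0^tc_s\,\dd s)$ is adapted, continuous and non-decreasing. For $x\ge1$, set the volatility to zero after this process reaches $x^2$. The new model satisfies Assumption (A) and agrees with the original one on $\{R<x^2\}$. Applying \eqref{second} to it gives
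\[
\PP\bigl(\rho_{u_0}(\RV-\Sigma)>x\bigr)\le\PP(R\ge x^2)+Cx^{-2}\bigl(1+\E[R\wedge x^2]\bigr).
\]
Integrate over $x\ge1$ and use $\int_0^\infty x^{-2}(R\wedge x^2)\,\dd x=2\sqrt R$ to obtain \eqref{first}.
\end{proof}

\begin{lemma}\label{lem:spec}
If Assumption (A) holds with $\mu=0$, then $\E\|\RV-\Sigma\|_\infty\le C(\sqrt{\no\eta}+\eta)$ and $\E|\tr(\RV-\Sigma)|\le2\sqrt{\no\eta}$.
\end{lemma}

\begin{proof}
For a deterministic measurable function $w\colon[0,1]\to[0,1]$, let
\[
M^w=\int_0^1w_t\bigl(Z_t\,\dd Y_t^\top+\dd Y_t\,Z_t^\top\bigr),\qquad G=\int_0^1Z_tZ_t^\top\,\dd t,\qquad m=\sup_w\E\|M^w\|_\infty .
\]
We have $\E\tr(G)\le\eta$. The It\^o isometry shows that $m<\infty$ and $\E|\tr(M^w)|\le2\sqrt{\no\eta}$. For $w_t=(t_k-t)/\Delta_n$ on $(t_{k-1},t_k]$, integration by parts gives $G=\Delta_n(M^w+\int_0^1w_tc_t\,\dd t)$. Hence $\E\|G\|_\infty\le\Delta_n(m+\no)$.

Fix any $w$ and $\alpha>0$, and put $\beta=\nt/\no\ge1$. For $\epsilon\in\{-1,1\}$ and $\theta\in\mathbb R^d$, let
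\[
F(\epsilon,\theta)=\epsilon\alpha\,\theta^\top M^w\theta-2\alpha^2\int_0^1(\theta^\top Z_t)^2\,\theta^\top c_t\theta\,\dd t .
\]
The exponential supermartingale gives $\E e^{F(\epsilon,\theta)}\le1$. Let $\pi$ be the product of the uniform law on $\{-1,1\}$ and $N(0,I/\beta)$. Then $\Xi=\log\int e^F\dd\pi$ satisfies $\E\Xi\le0$. For a unit vector $v$, the law $\pi'=\delta_\epsilon\otimes N(v,I/\beta)$ has entropy $\log2+\beta/2\le2\beta$ relative to $\pi$. By Jensen's inequality, $\int F\,\dd\pi'\le2\beta+\Xi$ for all $\epsilon$ and $v$ at once.

Jointly Gaussian variables $x,y$, centered or not, satisfy $\E x^2y^2\le(\E x^4\,\E y^4)^{1/2}\le3\E x^2\,\E y^2$. Diagonalizing $c_t$, we deduce that
\[
\int(\theta^\top Z_t)^2\,\theta^\top c_t\theta\,\dd\pi'\le3\Bigl((v^\top Z_t)^2+\frac{|Z_t|^2}\beta\Bigr)\Bigl(v^\top c_tv+\frac{\tr(c_t)}\beta\Bigr),
\]
and the last factor is at most $2\no$. Also, $\int\theta^\top M^w\theta\,\dd\pi'=v^\top M^wv+\tr(M^w)/\beta$. Taking the supremum over $\epsilon$ and $v$ gives
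\[
\|M^w\|_\infty\le|\tr(M^w)|+12\alpha\no\Bigl(\|G\|_\infty+\frac{\tr(G)}\beta\Bigr)+\frac{2\beta+\Xi}\alpha .
\]
Therefore $m\le2\sqrt{\no\eta}+12\alpha\no\Delta_n(m+2\no)+2\beta/\alpha$. The best $\alpha$ yields $m\le2\sqrt{\no\eta}+\sqrt{96\eta(m+2\no)}$, whence $m\le C(\sqrt{\no\eta}+\eta)$. By \eqref{ito}, the choice $w=1$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $u\ge0$, and let $\Phi\ge0$ be a function on $\mathbb R^{d\times d}$ that is $1$-Lipschitz for $\|\cdot\|_2$ and satisfies $\|M\|_\infty\le u+\Phi(M)$. Let $\Psi\ge0$ be a continuous function such that $\E\Phi(\RV-\Sigma)\le\E\Psi(\Sigma)$ in every driftless model satisfying Assumption (A) with the given $\nt$ and $\no$. Then, in every model satisfying Assumption (A) and for every $\varepsilon\in(0,1]$, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{transfer}
\Phi(\RV-\Sigma)\le2\Psi(\Sigma)+u+\varepsilon\|\Sigma\|_\infty+8\zeta/\varepsilon .
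\end{equation}
\end{lemma}

\begin{proof}
Let $E$ be the event that \eqref{transfer} fails. Suppose that $\PP(E)\ge e^{-\tau}$, and put $\QQ=\PP(\cdot\mid E)$. Girsanov's theorem for absolutely continuous measures \cite[Theorem III.3.24]{JS} provides a predictable process $h$, with $\int_0^1|h_t|^2\dd t<\infty$ $\QQ$-almost surely, such that $W'=W-\int_0^\cdot h_t\,\dd t$ is a Brownian motion under $\QQ$.

For $g=h1_{\{|h|\le j\}}$ we have $\E_\QQ\exp(\int_0^1g^\top\dd W-\frac12\int_0^1|g|^2\dd t)\le1/\PP(E)$. Jensen's inequality gives $\frac12\E_\QQ\int_0^1|g|^2\dd t\le\tau$. Letting $j\to\infty$, we obtain $\E_\QQ\int_0^1|h|^2\dd t\le2\tau$.

Under $\QQ$, the process $Y'=\int_0^\cdot\sigma_t\,\dd W_t'$ is a driftless model that satisfies Assumption (A) and has the same QV $\Sigma$. Let $\RV'$ be its RV. Let $\mathbf X$ and $\mathbf F$ be the $d\times n$ matrices whose columns are the increments of $Y'$ and of $Y-Y'$. Then
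\[
\phi:=\|\mathbf F\|_2^2\le\Delta_n\int_0^1|\mu_t+\sigma_th_t|^2\dd t,\qquad\text{so that}\qquad\E_\QQ\phi\le4\zeta .
\]
Since $\RV-\RV'=\mathbf X\mathbf F^\top+\mathbf F\mathbf X^\top+\mathbf F\mathbf F^\top$,
\begin{equation}\label{perturb}
\|\RV-\RV'\|_2\le2\sqrt{\|\RV'\|_\infty\phi}+\phi\le\varepsilon\|\RV'\|_\infty+2\phi/\varepsilon .
\end{equation}
Moreover, $\|\RV'\|_\infty\le\|\Sigma\|_\infty+u+\Phi(\RV'-\Sigma)$. It follows that
\[
\Phi(\RV-\Sigma)\le2\Phi(\RV'-\Sigma)+u+\varepsilon\|\Sigma\|_\infty+2\phi/\varepsilon .
\]
By the hypothesis applied to $Y'$, the $\QQ$-expectation of the left side of \eqref{transfer} is at most that of the right side, which is finite. This contradicts $\QQ(E)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rv}]
For $s,z>0$, the choice $\varepsilon(s,z)=\min\{1,\sqrt{z/s}\}$ satisfies
\begin{equation}\label{eps}
\varepsilon s+8z/\varepsilon\le9\sqrt{s\min\{s,z\}}+9z .
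\end{equation}
The same holds for $s=0$ with $\varepsilon(0,z)=1$.

For (iii), apply Lemma \ref{lem:transfer} with $\Phi=\|\cdot\|_\infty$, $u=0$, $\varepsilon=\varepsilon(\no,\zeta)$ and the constant $\Psi$ given by Lemma \ref{lem:spec}.

For (ii), apply it with $\Phi=\rho_{u_0}$, $u=u_0$, $\Psi=C(\eta+R_\eta^{1/2})$ and $\varepsilon=\varepsilon(\bar s,\zeta)$, as permitted by \eqref{first}. With probability at least $1-e^{-\tau}$,
\[
\rho_{u_0}(\RV-\Sigma)\le C\sqrt{R_\eta(\Sigma)}+9\sqrt{\bar s\min\{\bar s,\zeta\}}+C(u_0+\zeta).
\]
By \eqref{absorb}, the last term disappears when the level $u_0$ is raised by $C(u_0+\zeta)$.

For (i), let $J=\lceil\log_2n\rceil$. Use the same $\Phi$ and $\Psi$, take a union bound over $\varepsilon\in\{1,2^{-1},\dots,2^{-J}\}$, and replace $\tau$ by $\tau+\log(J+1)$. This replaces $\zeta$ by a number $\zeta'\le\zeta+C\eta\ell(n)$. Since $\zeta'\ge\|\Sigma\|_\infty/n$, the grid contains a point within a factor two of $\varepsilon(\|\Sigma\|_\infty,\zeta')$. By \eqref{eps}, with probability at least $1-e^{-\tau}$,
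\[
\rho_{u_0}(\RV-\Sigma)\le C\sqrt{R_\eta(\Sigma)}+18\sqrt{R_{\zeta'}(\Sigma)}+C(u_0+\zeta').
\]
We conclude by \eqref{absorb} and the monotonicity of $R_h$ in $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the corresponding event of Theorem \ref{thm:rv}, which does not depend on $\lambda$, and apply Proposition \ref{prop:det}. If $\gamma$ is large enough, then $\lambda\ge2u$ in parts (i) and (ii), so that $\rho_{\lambda/2}\le\rho_u$. Part (i) follows from \eqref{huber} and $R_u\le R_\lambda$. Part (ii) is immediate, and \eqref{main2} is obtained by letting $A$ retain the eigenvalues of $\Sigma$ above $\lambda$. In part (iii), $\rho_{\lambda/2}(\RV-\Sigma)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:profile}]
We use Assouad's method. Coordinates with $b_j=0$ are kept constant. For the others, let $n_j=\lceil2b_j/\eta\rceil$ and $\delta_j=1/(2\sqrt{n_j})$. Cut $b_j$ into $n_j$ equal pieces, each at most $\eta/2$. Assign all pieces in turn to the currently least loaded of the $n$ sampling intervals. Their total is at most $n\eta/2$, so no load exceeds $\eta$.

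Given $\theta_j\in\{b_j,(1-\delta_j)b_j\}$, let each piece of coordinate $j$ add $n\theta_j/n_j$ to the $j$th diagonal entry of $c_t$ on its interval. This deterministic diagonal model satisfies Assumption (A) and has $\Sigma=\diag(\theta)$. Its returns are distributed as a fixed function of independent normal variables, of which $n_j$ have law $N(0,\theta_j/n_j)$. Switching $\theta_j$ thus gives a Kullback--Leibler divergence of at most $n_j(-\delta_j-\log(1-\delta_j))/2\le1/8$, and hence a total variation distance of at most $1/4$.

Draw $\theta$ uniformly, and let $\hat\theta_j$ be the admissible value nearest to $\widetilde\Sigma_{jj}$. Then $\PP(\hat\theta_j\ne\theta_j)\ge3/8$ and
\[
\|\widetilde\Sigma-\Sigma\|_2^2\ge H:=\sum_jw_j1_{\{\hat\theta_j\ne\theta_j\}},\qquad w_j=\frac{b_j^2}{16n_j}\ge\frac{b_j\min\{b_j,\eta\}}{48}.
\]
As $H\le\sum_jw_j$ and $\E H\ge\frac38\sum_jw_j$, we have $\PP(H\ge\frac18\sum_jw_j)\ge1/4$. The same bound then holds for at least one value of $\theta$.
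\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Rescale so that $\eta=1$, that is, $\nt=n$. For $k=0,\dots,K$, set
\[
a_k=K^{4^{K-k+1}},\qquad D_k=ra_k .
\]
Thus $a_{k-1}=a_k^4$ and $a_K=K^4$. If $L_0$ is large, then $\log\log a_0=(K+1)\log4+\log\log K\le2K\le L$. Hence $D_1+\dots+D_K\le D_0\le n\wedge d$. Below, a uniform subspace is one whose law is the invariant law on the indicated set of subspaces.

\smallskip
\emph{Step 1: the two models.} Fix a subspace $S_0\subseteq\mathbb R^d$ of dimension $D_0$. Under $\PP_0$ let $V_0=\{0\}$, and under $\PP_1$ let $V_0$ be a uniform $r$-dimensional subspace of $S_0$. This is the only difference between the models. All auxiliary random draws are made with $\mathcal F_0$-measurable variables that are independent of each other and of $W$.

There are $K$ consecutive stages. Stage $k$ starts from subspaces $V=V_{k-1}\subseteq S=S_{k-1}$ with $\dim S=D:=D_{k-1}$, and it occupies $N:=D_k$ sampling intervals. Let $m=N(1+K^{-4})$, which is an integer with $N+r\le m\le D/2$. Denote the returns of the stage by $X_1,\dots,X_N$. Before the $j$th of them, define
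\[
H_j=S\ominus\spn(X_1,\dots,X_{j-1}),\qquad V^j=P_{H_j}V,\qquad p_j=m-j+1>r .
\]
Draw a fresh uniform subspace $U_j$ of dimension $p_j$ subject to $V^j\subseteq U_j\subseteq H_j$, and use the volatility $\sigma_t=(n/p_j)^{1/2}P_{U_j}$ on the interval. Conditionally, $X_j\sim N(0,P_{U_j}/p_j)$. Almost surely $X_j\notin V^j$, so every $V^j$ has the same dimension as $V$. The stage ends with
\[
S_k=\spn(X_1,\dots,X_N),\qquad V_k=P_{S_k}V .
\]
Step 2 shows that $\dim V_k=\dim V$ almost surely. After stage $K$ the volatility is zero. Since $\tr(c_t)\le\nt$ and $\|c_t\|_\infty\le\nt/r\le\no$, Assumption (A) holds.

\smallskip
\emph{Step 2: the returns have the same law.} We compare a stage with the following auxiliary scheme. Draw a single uniform $m$-dimensional subspace $F$ with $V\subseteq F\subseteq S$, and generate successively
\[
X_j\sim N(0,P_{F_j}/p_j),\qquad F_j=F\ominus\spn(X_1,\dots,X_{j-1}).
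\]
Here $V^j\subseteq F_j\subseteq H_j$ and $\dim F_j=p_j$. Given $(V,S)$, the scheme is invariant under the orthogonal maps of $S$ that fix $V$ pointwise. The conditional law of $F_j$ given $(V,S,X_1,\dots,X_{j-1})$ is therefore invariant under those maps that also fix $X_1,\dots,X_{j-1}$. These form the orthogonal group of $H_j\ominus V^j$, so the conditional law of $F_j$ is that of $U_j$. By induction on $j$, the returns have the same law given $(V,S)$ in the actual stage and in the auxiliary scheme.

Suppose that, given all earlier returns, $V$ is uniform in $S$. This is true for $k=1$. In the auxiliary scheme, $F$ is then uniform in $S$, and $V$ is uniform in $F$ given $F$. The returns are generated from $F$ alone, which has two consequences. First, their law given the earlier returns is the same in both models. Second, given $F$ and all returns so far, $V$ is still uniform in $F$. Since $S_k\subseteq F$ and $N\ge r$, the projection $V_k$ has the dimension of $V$ and is conditionally uniform in $S_k$. This completes the induction on $k$ and proves (a).

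In the auxiliary scheme, $F_j$ and $S_k$ are uniform in $F$ given $(V,F)$, and $P_{H_j}v=P_{F_j}v$ for $v\in V$. With $r_0=\dim V_0\in\{0,r\}$, we thus have in both schemes
\begin{equation}\label{overlap}
\E[\tr(P_VP_{H_j})\mid V,S]=r_0p_j/m,\qquad\E[\tr(P_VP_{S_k})\mid V,S]=r_0N/m .
\end{equation}

\smallskip
\emph{Step 3: the QV of one stage.} Let $\mathcal G_k$ be generated by $V_0$ and by the subspaces $U_j$ and the returns of the first $k$ stages. The QV of stage $k$ is $\Gamma_k=\sum_{j\le N}P_{U_j}/p_j$, and it has trace $N$. By invariance under the orthogonal groups of $V$ and of $S\ominus V$,
\[
\E[\Gamma_k\mid\mathcal G_{k-1}]=\alpha P_V+\beta P_{S\ominus V},\qquad0\le\beta\le N/(D-r_0).
\]
For $v\in V$ we have $P_{H_j}v\in U_j\subseteq H_j$, and hence $P_{U_j}v=P_{H_j}v$. By \eqref{overlap} we may take $\alpha=N/m\in[1-K^{-4},1]$. Also, $\|\beta P_{S\ominus V}\|_2\le N\sqrt{2/D}=\sqrt{2r}/a_k$. Therefore
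\begin{equation}\label{mean}
\bigl\|\E[\Gamma_k\mid\mathcal G_{k-1}]-P_{V_{k-1}}\bigr\|_2\le3\sqrt r\,K^{-4}.
\end{equation}

For the second moment, write $P_{U_j}=P_{V^j}+Q_j$, and note that
\[
\Lambda:=\sum_{j\le N}p_j^{-1}\le\log\frac m{m-N}=\log(1+K^4).
\]
Clearly $\|\sum_jP_{V^j}/p_j\|_2\le\Lambda\sqrt r$. Given everything generated before $U_j$, the matrix $Q_j$ is a uniform projection of rank $p_j-r_0$ inside $H_j\ominus V^j$, whose dimension is at least $D/2$. The conditional mean of $Q_j/p_j$ is thus $\preceq(2/D)I$. Since $\tr(Q_i/p_i)\le1$, expanding the square gives
\[
\E\Bigl\|\sum_{j\le N}Q_j/p_j\Bigr\|_2^2\le\Lambda+2N^2/D\le\Lambda+2r .
\]
Consequently,
\begin{equation}\label{var}
\E\|\Gamma_k\|_2^2\le Cr\log^2(K).
\end{equation}
Finally, $P_{V_k}v=P_{S_k}v$ for $v\in V_{k-1}$, so \eqref{overlap} gives
\begin{equation}\label{drift}
\E\|P_{V_k}-P_{V_{k-1}}\|_2^2=2r_0(1-N/m)\le2rK^{-4}.
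\end{equation}

\smallskip
\emph{Step 4: conclusion.} In either model,
\[
\Sigma-KP_{V_0}=\sum_{k=1}^K\bigl(\Gamma_k-\E[\Gamma_k\mid\mathcal G_{k-1}]\bigr)+\sum_{k=1}^K\bigl(\E[\Gamma_k\mid\mathcal G_{k-1}]-P_{V_{k-1}}\bigr)+\sum_{k=1}^K\bigl(P_{V_{k-1}}-P_{V_0}\bigr).
\]
The first sum consists of martingale differences, so by \eqref{var} its mean squared Frobenius norm is at most $CrK\log^2(K)$. By \eqref{mean}, \eqref{drift} and Minkowski's inequality, the other two sums have mean squared norm at most $Cr$. This proves (b), with $V=V_0$.

Put $\delta=\|A_1\|_2=K\sqrt r$. By (a), the event $\{\|\widetilde\Sigma\|_2\ge\delta/2\}$ has the same probability in both models. Take $i=0$ if this probability is at least $1/2$, and $i=1$ otherwise. Then $\PP_i(\|\widetilde\Sigma-A_i\|_2\ge\delta/2)\ge1/2$. By (b) and Markov's inequality, the second bound in \eqref{lowerevent} fails with probability at most $1/6$. For large $L_0$, that bound implies $\|\Sigma-A_i\|_2\le\delta/4$. On the intersection of the two events, $\|\widetilde\Sigma-\Sigma\|_2^2\ge rK^2/16\ge rL^2/100$.
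\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Since $1/3+3/4>1$, the assumed bound and \eqref{lowerevent} hold together with positive probability. By \eqref{huber} and $\|A_i\|_1\le r\eta L$,
\[
r\eta^2L^2/100\le C_0\bigl(6\gamma r\eta^2L\log^2(L)+2\lambda r\eta L\bigr).
\]
If $L/\log^2(L)\ge1200\gamma C_0$, this forces $\lambda\ge\eta L/(400C_0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:data}]
Repeat the proof of Lemma \ref{lem:transfer} with $|\tr(\cdot)|$ in place of $\Phi$. In place of \eqref{perturb}, use $|\tr(\RV-\RV')|\le\varepsilon\tr(\RV')+2\phi/\varepsilon$, together with $\tr(\RV')\le\nt+|\tr(\RV'-\Sigma)|$. By Lemma \ref{lem:spec}, with probability at least $1-e^{-\tau}$,
\[
|\tr(\RV-\Sigma)|\le4\sqrt{\no\eta}+\varepsilon\nt+8\zeta/\varepsilon .
\]
Here $\zeta\le2\tau\eta$. For $\varepsilon=\sqrt{\tau/n}$, the right side is at most $21\nt\sqrt{\tau/n}$, which is at most $\tr(\Sigma)/2$ if $\gamma\ge42^2$. On this event, $\hat\lambda\ge\gamma(\ell(n)+\tau)\eta/2\ge\gamma(\eta\ell(n)+\zeta)/4$. Theorem \ref{thm:main}(i) holds simultaneously in $\lambda$, so for large $\gamma$ it applies to $\hat\lambda$.
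\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{AX} Y. A\"it-Sahalia and D. Xiu (2017). Using principal component analysis to estimate a high dimensional factor model with high-frequency data. \emph{Journal of Econometrics} 201, 384--399.

\bibitem{ABDL} T. G. Andersen, T. Bollerslev, F. X. Diebold and P. Labys (2003). Modeling and forecasting realized volatility. \emph{Econometrica} 71, 579--625.

\bibitem{BNS} O. E. Barndorff-Nielsen and N. Shephard (2004). Econometric analysis of realized covariation: High frequency based covariance, regression, and correlation in financial economics. \emph{Econometrica} 72, 885--925.

\bibitem{Cat} O. Catoni (2016). PAC-Bayesian bounds for the Gram matrix and least squares regression with a random design. arXiv:1603.05229.

\bibitem{CNP} K. Christensen, M. S. Nielsen and M. Podolskij (2023). High-dimensional estimation of quadratic variation based on penalized realized variance. \emph{Statistical Inference for Stochastic Processes} 26, 331--359. arXiv:2103.03237.

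\bibitem{Cuc} I. Cuculescu (1971). Martingales on von Neumann algebras. \emph{Journal of Multivariate Analysis} 1, 17--27.

\bibitem{DGW} H. Djellout, A. Guillin and L. Wu (2004). Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Annals of Probability} 32, 2702--2732.

\bibitem{JS} J. Jacod and A. N. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd edition. Springer, Berlin.

\bibitem{JOW} Y. Jiao, A. Os\k{e}kowski and L. Wu (2018). Noncommutative good-$\lambda$ inequalities. arXiv:1805.07057.

\bibitem{Koi} Y. Koike (2023). Spectral norm bounds for high-dimensional realized covariance matrices and application to weak factor models. arXiv:2310.06073.

\bibitem{KL} V. Koltchinskii and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 110--133.

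\bibitem{KLT} V. Koltchinskii, K. Lounici and A. B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Annals of Statistics} 39, 2302--2329.

\bibitem{Leh} J. Lehec (2013). Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 49, 885--899.

\bibitem{Len} E. Lenglart (1977). Relation de domination entre deux processus. \emph{Annales de l'Institut Henri Poincar\'e B} 13, 171--179.

\bibitem{Leo} C. L\'eonard (2012). Girsanov theory under a finite entropy condition. In \emph{S\'eminaire de Probabilit\'es XLIV}. Springer. arXiv:1101.3958.

\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2169, 277--299. Springer.

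\bibitem{Lou} K. Lounici (2014). High-dimensional covariance matrix estimation with missing observations. \emph{Bernoulli} 20, 1029--1058.

\bibitem{MR} D. Martinez-Taboada and A. Ramdas (2026). Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465.

\bibitem{Mar} K. Marton (1986). A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory} 32, 445--446.

\bibitem{PR} J. Parcet and N. Randrianantoanina (2006). Gundy's decomposition for non-commutative martingales and applications. \emph{Proceedings of the London Mathematical Society} 93, 227--252.

\bibitem{Tro} J. A. Tropp (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

\bibitem{WZ} Y. Wang and J. Zou (2010). Vast volatility matrix estimation for high-frequency financial data. \emph{Annals of Statistics} 38, 943--978.

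\bibitem{Zhi} N. Zhivotovskiy (2021). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198.

\end{thebibliography}
\end{document}
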